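\documentclass[12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Num}{N_{\mathrm{UM}}}
\newcommand{\Nlc}{N_{\mathrm{LC}}}
\newcommand{\Ncm}{N_{\mathrm{CM}}}

\begin{document}

\begin{frontmatter}

\title{Log-convexity and complete monotonicity of products of noncentral normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The product of the two coordinates of a nonsingular bivariate normal vector has a density that is log-convex on both open half-lines only if both means vanish. We show that this restriction is peculiar to two factors. For three or more jointly normal factors with a given nonsingular covariance matrix, the density is completely monotone in $|x|$ on both half-lines for all sufficiently small mean vectors. For two or more independent $N(\mu,1)$ factors, unimodality, log-convexity on both half-lines and complete monotonicity on both half-lines each hold exactly when the number of factors reaches a finite threshold. As $\mu\to\infty$, all three thresholds are asymptotic to $c_*e^{\mu^2/3}$, with a common constant $c_*$ characterized by a Bessel integral. We deduce criteria for independent factors with unequal means, sufficient conditions for infinite divisibility, and complete monotonicity for long products of noncentral chi-square variables with one degree of freedom.
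\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

For $n\geq2$, let $(X_1,\ldots,X_n)$ be a normal random vector with mean vector $\bmu$, nonsingular covariance matrix $\Sigma$ and density $f$, and let $Z\leqdef X_1\cdots X_n$. For $\theta$ in the unit sphere of $\R^n$, put
\[
\Pi(\theta)\leqdef\theta_1\cdots\theta_n,\qquad a(\theta)\leqdef\theta^{\top}\Sigma^{-1}\theta,\qquad b(\theta)\leqdef\theta^{\top}\Sigma^{-1}\bmu .
\]
Integration in polar coordinates shows that the density of $Z$ at $x\neq0$ is
\begin{equation}\label{eq:polar}
p(x)=\frac{f(0)}{n}\int_{\{x\Pi(\theta)>0\}}\exp\left(-\frac{a(\theta)}{2}\left|\frac{x}{\Pi(\theta)}\right|^{2/n}+b(\theta)\left|\frac{x}{\Pi(\theta)}\right|^{1/n}\right)\frac{\rd\theta}{|\Pi(\theta)|},
\end{equation}
where $\rd\theta$ is surface measure. This density is positive and continuous on $\R\setminus\{0\}$. By Fatou's lemma, it tends to infinity at the origin.

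The case $n=2$ goes back to \cite{craig}. In that case, a series for the density was found by \cite{cui}, asymptotic approximations by \cite{gy25}, and infinite divisibility was proved for all parameter values by \cite{gnp25}. For $n\geq3$, much of the literature concerns independent factors with zero means, for which $p$ is a Meijer $G$-function \cite{st70}; see also \cite{g17,ssk17}. Recent work that allows nonzero means includes tail asymptotics for independent factors \cite{cs26} and a numerical method for three correlated factors \cite{t26}.

The closest earlier work is that of Gaunt and Ouimet \cite{go26}. Their Corollary~2.6 states that, for $n=2$, the density is log-convex on $(0,\infty)$ precisely when the two standardized means are opposite, and on $(-\infty,0)$ precisely when they are equal. Log-convexity on both sides therefore forces $\bmu=0$, a case that is also covered by \cite{yu}. The obstruction is a tail of the form $\exp(-\alpha x+\beta\sqrt{x})$ with $\beta>0$. In \eqref{eq:polar}, however, the leading term of the exponent is strictly convex in $|x|$ as soon as $n\geq3$. This suggests the question addressed here: \emph{can further factors restore log-convexity, and if so, how many are needed?}

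Theorem~\ref{thm:correlated} shows that three factors suffice for small means. For every $n\geq3$ and every nonsingular $\Sigma$, the density is completely monotone in $|x|$ on both half-lines when $\bmu$ lies in a neighbourhood of the origin. For even $n\geq4$, this neighbourhood contains the ellipsoid $\bmu^{\top}\Sigma^{-1}\bmu\leq1$.

Theorem~\ref{thm:threshold}, our main result, deals with independent $N(\mu,1)$ factors with $\mu\geq0$ arbitrary. For each $\mu$, the density is log-convex on both half-lines if and only if $n$ is at least a finite threshold, and this threshold is
\[
(c_*+o(1))\,e^{\mu^2/3},\qquad\mu\to\infty,
\]
where $c_*$ is defined in \eqref{eq:constant}. The weaker property of unimodality and the stronger property of complete monotonicity have thresholds with the same asymptotics, including the constant. We locate the unimodality threshold through a scaling limit for the derivative of the density. We then use a beta-gamma factorization to show that $\mathcal{O}(\mu^6)$ additional factors turn unimodality into complete monotonicity.

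Corollary~\ref{cor:unequal} transfers the threshold to independent factors with unequal means. Corollary~\ref{cor:ID} gives infinite divisibility in the completely monotone range, and Corollary~\ref{cor:chisquare} treats products of noncentral chi-square variables with one degree of freedom. We have not found earlier results on log-convexity, complete monotonicity or infinite divisibility for a product of three or more normal factors whose means are all nonzero. Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

A smooth function $h$ on $(0,\infty)$ is completely monotone if $(-1)^kh^{(k)}\geq0$ for all $k\geq0$. By Bernstein's theorem, this means that $h$ is the Laplace transform of a positive measure. For a density $p$ that is positive and continuous on $\R\setminus\{0\}$, we consider three properties of the pair of functions $x\mapsto p(x)$ and $x\mapsto p(-x)$ on $(0,\infty)$:
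\begin{itemize}[leftmargin=4em]\setlength\itemsep{0em}
\item[(UM)] both are nonincreasing;
\item[(LC)] both are log-convex;
\item[(CM)] both are completely monotone.
\end{itemize}
H\"older's inequality gives (CM)$\Rightarrow$(LC), and integrability gives (LC)$\Rightarrow$(UM). Since the density \eqref{eq:polar} is unbounded at the origin, it has property (UM) if and only if it is unimodal.

We call $V$ a \emph{divisor} of $Z$ if $Z=_dVW$ for some real random variable $W$ independent of $V$. We write $\gamma_\alpha$ for a gamma variable with shape $\alpha$ and scale one, $U$ for a uniform variable on $(0,1)$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Auxiliary variables in a product are always independent. The first lemma is classical: part (a) combines Bernstein's theorem with the generalization of Khintchine's theorem in \cite{os70}, and part (c) goes back to Goldie \cite{goldie} and Steutel \cite{steutel}.

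\begin{lemma}[Scale mixtures]\label{lem:mixtures}
Let $Z$ and $V$ have densities $p$ and $p_V$ that are positive and continuous on $\R\setminus\{0\}$.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item Let $\alpha\geq1$. Then $\gamma_\alpha$ is a divisor of $Z$ if and only if both functions $x^{1-\alpha}p(\pm x)$ are completely monotone on $(0,\infty)$, and $U^{1/\alpha}$ is a divisor of $Z$ if and only if both are nonincreasing.
\item If $V$ is a divisor of $Z$, then each of {\rm(UM)}, {\rm(LC)} and {\rm(CM)} passes from $p_V$ to $p$.
\item If $p$ has property {\rm(CM)}, then $Z$ is infinitely divisible.
\end{enumerate}
\end{lemma}

The second lemma shows that, for independent normal factors, moving a mean towards zero preserves all three properties. Its proof stops Brownian motion at a square-root boundary, a device taken from Breiman \cite{breiman} and Shepp \cite{shepp}.

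\begin{lemma}[Comparison of means]\label{lem:means}
If $|\nu|\leq|\mu|$, then an $N(\mu,1)$ variable is a divisor of an $N(\nu,1)$ variable.
\end{lemma}

Our first theorem allows arbitrary correlations. By \cite[Corollary~2.6]{go26}, its part (ii) is false for $n=2$.

\begin{theorem}[Three or more correlated factors]\label{thm:correlated}
Let $n\geq3$, let $\Sigma$ be nonsingular, let $p$ be the density \eqref{eq:polar}, and put $\delta\leqdef(\bmu^{\top}\Sigma^{-1}\bmu)^{1/2}$.
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item If $A\geq3\delta^2/(8n)$, then both functions $x^{-A}p(\pm x)$ are completely monotone on $(0,\infty)$.
\item There is a $\delta_0>0$, depending only on $n$ and $\Sigma$, such that $p$ has property {\rm(CM)} whenever $\delta\leq\delta_0$.
\item If $n$ is even, then $p$ has property {\rm(CM)} whenever $\delta\leq1$.
\end{enumerate}
\end{theorem}

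To state the main theorem, we need a constant. Let $I_2$ be the modified Bessel function of the first kind of order two. For $\kappa>0$ and $z\in\R$, set
\begin{equation}\label{eq:H}
H_\kappa(z)\leqdef\left(\frac{\kappa}{2}-z\right)\varphi(z)+\frac{\kappa}{2}\int_0^\infty\varphi(z-t)\,I_2\big(2\sqrt{\kappa t}\big)\,\frac{\rd t}{t},
\end{equation}
and define
\begin{equation}\label{eq:constant}
\kappa_*\leqdef\inf\{\kappa>0:H_\kappa\geq0\text{ on }\R\},\qquad c_*\leqdef\left(\frac{\pi\kappa_*^2}{2}\right)^{1/3}.
\end{equation}
We shall prove that $0<\kappa_*\leq2$. Numerical evaluation, which is not used in the proofs, gives $\kappa_*\approx0.73$ and $c_*\approx0.94$.

\begin{theorem}[The number of factors required]\label{thm:threshold}
For $\mu\geq0$ and $n\geq2$, let $p_{n,\mu}$ be the density of the product $Z_{n,\mu}$ of $n$ independent $N(\mu,1)$ random variables.
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
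\item The function $x\mapsto p_{n,\mu}(-x)$ is completely monotone on $(0,\infty)$.
\item There are finite integers $2\leq\Num(\mu)\leq\Nlc(\mu)\leq\Ncm(\mu)$, each nondecreasing in $\mu$, such that, for $\mathrm{P}\in\{\mathrm{UM},\mathrm{LC},\mathrm{CM}\}$, the density $p_{n,\mu}$ has property $(\mathrm{P})$ if and only if $n\geq N_{\mathrm{P}}(\mu)$.
\item As $\mu\to\infty$,
\[
\Num(\mu)\sim\Nlc(\mu)\sim\Ncm(\mu)\sim c_*e^{\mu^2/3}.
\]
\item For all sufficiently large $\mu$, we have $\Ncm(\mu)-\Num(\mu)\leq7\mu^6$.
\end{enumerate}
\end{theorem}

\begin{remark}
Formula \eqref{eq:polar} gives $\Ncm(0)=2$, whereas \cite[Corollary~2.6]{go26} gives $\Nlc(\mu)\geq3$ for $\mu>0$. By Theorem~\ref{thm:correlated}, we thus have $\Nlc(\mu)=\Ncm(\mu)=3$ for all sufficiently small $\mu>0$, and $\Ncm(\mu)\leq4$ for $\mu\leq1/2$.
\end{remark}

\begin{remark}
The exponent $1/3$ has the following heuristic explanation. On the logarithmic scale, the factors near $\mu$ produce a Gaussian bump of width $s\approx\sqrt{n}/\mu$, whose slope is of order $s^{-2}$. A single factor near the origin adds a monotone term with slope of order $n\mu\varphi(\mu)/s$. The two slopes are comparable when $n^{3/2}\varphi(\mu)$ is of order one. This happens long before any factor is likely to be negative, which requires $n$ of order $\mu e^{\mu^2/2}$.
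\end{remark}

\begin{remark}
In \cite[Proposition~2.1]{gy25}, the product of two normal variables is described as unimodal for all parameter values because its density is infinite at the origin. That statement should be read as locating the global maximum. In the sense used here, Theorem~\ref{thm:threshold} shows that unimodality fails for every fixed $n\geq2$ once $\mu$ is large.
\end{remark}

Lemma~\ref{lem:means} allows us to drop the assumption of a common distribution.

\begin{corollary}[Independent factors with unequal means]\label{cor:unequal}
Let $X_i\sim N(\mu_i,\sigma_i^2)$, $1\leq i\leq n$, be independent, where $n\geq2$ and $\sigma_i>0$, and let $p$ be the density of their product. Let $\mu\geq0$ and $\mathrm{P}\in\{\mathrm{UM},\mathrm{LC},\mathrm{CM}\}$.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item If $|\mu_i|/\sigma_i\leq\mu$ for at least $N_{\mathrm{P}}(\mu)$ indices $i$, then $p$ has property $(\mathrm{P})$.
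\item If $|\mu_i|/\sigma_i\geq\mu$ for all $i$ and $n<N_{\mathrm{P}}(\mu)$, then $p$ does not have property $(\mathrm{P})$.
\item For each $\eta>0$, there is an $n_\eta$ such that, if $n\geq n_\eta$, then
\begin{align*}
\max_i\,\mu_i^2/\sigma_i^2\leq3\log(n/c_*)-\eta\quad&\Longrightarrow\quad p\text{ has property {\rm(CM)}},\\
\min_i\,\mu_i^2/\sigma_i^2\geq3\log(n/c_*)+\eta\quad&\Longrightarrow\quad p\text{ is not unimodal}.
\end{align*}
\end{enumerate}
\end{corollary}

The proof of infinite divisibility for two factors in \cite{gnp25} uses the closed form of the characteristic function. Complete monotonicity provides a substitute for longer products.

\begin{corollary}[Infinite divisibility]\label{cor:ID}
The product $X_1\cdots X_n$ is infinitely divisible under the conditions of Theorem~\ref{thm:correlated}{\rm(ii)} or {\rm(iii)}, and under those of Corollary~\ref{cor:unequal}{\rm(a)} with $\mathrm{P}=\mathrm{CM}$. In particular, if $X_i\sim N(\mu_i,\sigma_i^2)$, $i\geq1$, are independent and $\sup_i|\mu_i|/\sigma_i<\infty$, then $X_1\cdots X_n$ is infinitely divisible for all sufficiently large $n$.
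\end{corollary}

A noncentral gamma density with positive noncentrality is never log-convex \cite[Lemma~2.2]{go26}. For shape $1/2$, our last result shows that multiplication removes this obstruction after polynomially many factors.

\begin{corollary}[Products of noncentral chi-square variables]\label{cor:chisquare}
There is an absolute constant $\lambda_0$ with the following property. If $\lambda\geq\lambda_0$, $n\geq7\lambda^3$, and $V_i\sim\chi_1^2(\lambda_i)$, $1\leq i\leq n$, are independent with $0\leq\lambda_i\leq\lambda$, then the density of $V_1\cdots V_n$ is completely monotone, and hence log-convex, on $(0,\infty)$.
\end{corollary}

\begin{remark}
We do not know whether $\delta_0$ in Theorem~\ref{thm:correlated}(ii) can be chosen independently of $\Sigma$ when $n$ is odd. The conditions in Corollaries~\ref{cor:ID} and \ref{cor:chisquare} are only claimed to be sufficient.
\end{remark}

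\section{Proofs}\label{sec:proofs}

We use the following standard facts from \cite[Chapters 1, 3 and 5]{ssv}. Complete monotonicity is preserved by rescaling, products, finite pointwise limits, finite-valued mixtures, and the substitution $x\mapsto x^{\alpha}$ for $0<\alpha\leq1$. A positive function $F$ is completely monotone if $-(\log F)'$ is. The letter $C$ denotes a positive constant that may change from line to line. It is absolute except in the proof of Theorem~\ref{thm:correlated}, where it may depend on $n$ and $\Sigma$.

\subsection{Proof of Lemma~\ref{lem:mixtures}}

For part (a), the two conditions say that each function $x^{1-\alpha}p(\pm x)$ is a mixture of the functions $e^{-x/w}$, respectively $\mathbf{1}_{\{x<w\}}$, over $w\in(0,\infty]$. Integrability of $p$ excludes mass at $w=\infty$. Multiplying by $x^{\alpha-1}$ gives exactly the scale mixtures of the densities of $\gamma_\alpha$ and $U^{1/\alpha}$.

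For part (b), the function $x\mapsto\EE[p_V(x/W)/|W|]$ is a density of $VW$. If $p_V$ has property (UM), this function is monotone on each half-line. It is therefore finite and, by dominated convergence, continuous away from zero, so it equals $p$ there. Log-convexity and complete monotonicity are also preserved by mixing, the former by H\"older's inequality.

For part (c), write $Z=_d\gamma_1W$. Infinite divisibility is preserved by weak limits, so we may assume that $W$ takes finitely many nonzero values $w_1,\ldots,w_k$. The rational function $R(s)\leqdef\EE[(1-sW)^{-1}]$ has $k$ simple real poles and at most $k-1$ zeros. It is positive on the pole-free interval containing the origin, and it has an odd number of zeros between any two consecutive poles of the same sign. Hence each such gap contains exactly one zero, and there is at most one further zero, which must be real and lie beyond an outermost pole. It follows that
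\[
R(s)=\prod_{j=1}^k\frac{1-\vartheta_jw_js}{1-w_js},\qquad 0\leq\vartheta_j<1.
\]
At $s=it$, the $j$th factor is the characteristic function of $w_j$ times an infinitely divisible variable with L\'evy density $(e^{-x}-e^{-x/\vartheta_j})/x$ on $(0,\infty)$, where the second exponential is omitted if $\vartheta_j=0$.

\subsection{Proof of Lemma~\ref{lem:means}}

We may assume that $|\nu|<\mu$. Let $(B_t)_{t\geq1}$ be a Brownian motion with $B_1=\nu$, and let $T\leqdef\inf\{t\geq1:|B_t|=\mu\sqrt{t}\}$. The law of the iterated logarithm shows that $T$ is finite almost surely. For each $x\in\R$, the martingale $\exp(xB_t-x^2t/2)$ is bounded by $e^{\mu^2/2}$ up to time $T$. With $W\leqdef\operatorname{sgn}(B_T)/\sqrt{T}$, optional stopping gives
\[
e^{\nu x-x^2/2}=\EE\left[\exp\left(\frac{\mu x}{W}-\frac{x^2}{2W^2}\right)\right],
\]
that is,
\[
\varphi(x-\nu)=\EE\left[e^{(\mu^2-\nu^2)/2}|W|\cdot\frac{1}{|W|}\varphi\left(\frac{x}{W}-\mu\right)\right].
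\]
Integrating in $x$ shows that the weight $e^{(\mu^2-\nu^2)/2}|W|$ has mean one. The law of $W$, reweighted accordingly, is the required mixing distribution.

\subsection{Proof of Theorem~\ref{thm:correlated}}

The Cauchy--Schwarz inequality gives $b(\theta)^2\leq\delta^2a(\theta)$. For $a>0$ and $b^2\leq\delta^2a$, put $F_{a,b}(x)\leqdef\exp(-ax^{2/3}/2+bx^{1/3})$. Then
\begin{equation}\label{eq:levy}
\log F_{a,b}(x)=-\int_0^\infty(1-e^{-xt})\,\omega_{a,b}(t)\,\frac{\rd t}{t},\qquad \omega_{a,b}(t)\leqdef\frac{at^{-2/3}}{3\Gamma(1/3)}-\frac{bt^{-1/3}}{3\Gamma(2/3)}.
\end{equation}

We start with part (i). By \eqref{eq:polar} and the substitution $x\mapsto x^{3/n}$, it is enough to show that $x^{-B}F_{a,b}(x)$ is completely monotone for $B\leqdef nA/3\geq\delta^2/8$. By \eqref{eq:levy}, minus its logarithmic derivative is the Laplace transform of $B+\omega_{a,b}$. Minimizing a quadratic in $t^{-1/3}$ gives
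\[
\omega_{a,b}(t)\geq-\frac{\Gamma(1/3)}{12\,\Gamma(2/3)^2}\,\frac{b^2}{a}\geq-\frac{\delta^2}{8},
\]
because $\Gamma(1/3)<2.68$ and $\Gamma(2/3)>1.35$. This proves part (i).

If $n$ is even, then $\Pi$ and $a$ are even in $\theta$, while $b$ is odd. We average \eqref{eq:polar} over $\pm\theta$ and use the substitution $x\mapsto x^{4/n}$. Part (iii) then reduces to the complete monotonicity of $e^{-a\sqrt{x}/2}\cosh(bx^{1/4})$ for $b^2\leq a$. We have $\cosh z=\prod_{k\geq1}(1+d_kz^2)$, where $d_k>0$ and $\sum_kd_k=1/2$. Hence
\[
e^{-a\sqrt{x}/2}\cosh(bx^{1/4})=e^{-(a-b^2)\sqrt{x}/2}\prod_{k\geq1}\big(1+d_kb^2\sqrt{x}\big)e^{-d_kb^2\sqrt{x}}.
\]
The positive function $(1+\sqrt{x})e^{-\sqrt{x}}$ has derivative $-e^{-\sqrt{x}}/2$, so it is completely monotone. Part (iii) follows.

For part (ii), let $D$ range over the diagonal matrices with entries $\pm1$ and determinant one. These matrices preserve $\Pi$ and sum to zero. We average \eqref{eq:polar} over them and write $a_D\leqdef a(D\theta)$ and $b_D\leqdef b(D\theta)$. It suffices to show that $F\leqdef\sum_DF_{a_D,b_D}$ is completely monotone when $\delta$ is small, uniformly in $\theta$. We assume that $\delta\leq1$ and note that
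\begin{equation}\label{eq:coeffs}
C^{-1}\leq a_D\leq C,\qquad|b_D|\leq C\delta,\qquad\sum_Db_D=0.
\end{equation}
Since $\cos(4\pi/9)>0$, we have $|F_{a_D,b_D}(x)|\leq C\exp(-|x|^{2/3}/C)$ in the sector $|\arg x|\leq2\pi/3$. Let $\mathcal{C}$ be the boundary of this sector, oriented upwards. By Cauchy's formula, $F_{a_D,b_D}$ is the Laplace transform of the bounded continuous function
\[
K_D(t)\leqdef\frac{1}{2\pi i}\int_{\mathcal{C}}e^{tx}F_{a_D,b_D}(x)\,\rd x,\qquad t>0.
\]
We must show that $K\leqdef\sum_DK_D$ is nonnegative.

For small $\delta$, \eqref{eq:coeffs} gives $\omega_{a_D,b_D}\geq0$ on $(0,1]$. Split the integral in \eqref{eq:levy} at $t=1$. The exponential of the first part is the Laplace transform of a probability measure on $[0,\infty)$. The exponential of the second part is the Laplace transform of a finite signed measure, which consists of a positive atom at zero and a part carried by $[1,\infty)$. The convolution of these two measures is nonnegative on $[0,1)$. By uniqueness of Laplace transforms, $K_D\geq0$ on $(0,1)$.

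For $t\geq1$, let $F^0$ and $K^0$ be the functions obtained by replacing every $b_D$ by zero. With $r=x^{1/3}$, the last relation in \eqref{eq:coeffs} gives
\[
F(x)-F^0(x)=\sum_D\left\{e^{-a_Dr^2/2}\big(e^{b_Dr}-1-b_Dr\big)+b_Dr\big(e^{-a_Dr^2/2}-1\big)\right\}.
\]
As $|e^{-w}-1|\leq\sqrt{2|w|}$ for $\operatorname{Re}w\geq0$, the right-hand side has modulus at most $C\delta|x|^{2/3}$ on $\mathcal{C}$. Therefore
\[
|K(t)-K^0(t)|\leq C\delta\int_0^\infty s^{2/3}e^{-ts/2}\,\rd s\leq C\delta\,t^{-5/3}.
\]
The function $K^0$ is a sum of one-sided stable densities of index $2/3$, with scales in a fixed compact subset of $(0,\infty)$. Such a density is positive and continuous on $(0,\infty)$ and is asymptotic to a positive multiple of $t^{-5/3}$; see \cite[Chapter~2]{zol}. Hence $K^0(t)\geq C^{-1}t^{-5/3}$ for $t\geq1$. For small $\delta$, we conclude that $K\geq0$ on $[1,\infty)$ as well.

\subsection{Proof of Theorem~\ref{thm:threshold}}

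Throughout this proof, $x>0$ and $y\in\R$ are related by $x=e^{-y}$, and $*$ denotes convolution in $y$. Put
\[
u(y)\leqdef e^{-x^2/2},\qquad v(y)\leqdef e^{-x^2/2-\mu x},\qquad w(y)\leqdef e^{-x^2/2+\mu x}.
\]
Splitting according to the number $j$ of negative factors gives
\begin{equation}\label{eq:signs}
p_{n,\mu}(\pm x)=\varphi(\mu)^n\sum_{j:\,(-1)^j=\pm1}\binom{n}{j}\big(v^{*j}*w^{*(n-j)}\big)(y).
\end{equation}

\medskip\noindent\emph{Step 1: the negative half-line.}
In the integrals
\[
\int_0^\infty\exp\left(-\frac{t^2+x^2/t^2}{2}\pm\mu t-\frac{\mu x}{t}\right)\frac{\rd t}{t},
\]
substitute $\zeta=t-x/t$ for the upper sign and $t=\sqrt{x}\,e^{\zeta}$ for the lower sign. We obtain
\[
(v*w)(y)=e^{-x}\int_{\R}\frac{e^{-\zeta^2/2+\mu\zeta}}{\sqrt{\zeta^2+4x}}\,\rd\zeta,\qquad(v*v)(y)=\int_{\R}e^{-x\cosh2\zeta-2\mu\sqrt{x}\cosh\zeta}\,\rd\zeta.
\]
Both are completely monotone functions of $x$. As $n\geq2$, each term of \eqref{eq:signs} with odd $j$ contains $v*w$ or $v*v$, and further convolution with nonnegative functions amounts to scale mixing in $x$. This proves part (i).

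\medskip\noindent\emph{Step 2: a uniform local limit theorem.}
From now on, let $\mu\geq1$. Define the number $\varepsilon>0$ and the probability density $g$ on $\R$ by
\[
g\leqdef\varepsilon(w-u).
\]
For $\beta\geq0$, let $g_\beta$ be the probability density proportional to $e^{-\beta y}g(y)$. Denote its mean by $m_\beta$ and its standard deviation by $\tau_\beta$, and put
\[
h_{n,\beta}(z)\leqdef\tau_\beta\sqrt{n}\;g_\beta^{*n}\big(nm_\beta+\tau_\beta\sqrt{n}\,z\big).
\]
Combining exponential tilting with a local limit theorem is a known way to study the shape of high convolution powers; compare \cite{or85}. Here the estimates must also be uniform in $\mu$.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item We have $C^{-1}(\mu+\sqrt{\beta})^{-1}\leq\tau_\beta\leq C/\mu$ and $\sup g\leq C\mu$.
\item As $\mu\to\infty$, we have $\varepsilon\sim\mu\varphi(\mu)$, $\tau_0\sim1/\mu$ and $m_0=\mathcal{O}(\log\mu)$.
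\item As $n\to\infty$, $h_{n,\beta}\to\varphi$ and $h_{n,\beta}'\to\varphi'$, uniformly on $\R$ and uniformly in $\mu\geq1$ and $\beta\geq0$.
\item There is an absolute constant $n_0$ such that $(g^{*n})'(y)\geq0$ whenever $n\geq n_0$ and $y\leq nm_0-\tau_0\sqrt{n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $g_\beta(y)$ is proportional to $e^{\psi(x)}$, where
\[
\psi(x)\leqdef\beta\log x-x^2/2+\log(e^{\mu x}-1).
\]
For $z>0$, we have $\max\{1,z\}\leq z/(1-e^{-z})\leq1+z$ and $\sinh z\geq z$. Consequently,
\begin{gather}
\beta+\max\{1,\mu x\}-x^2\leq x\psi'(x)\leq\beta+1+\mu x-x^2,\label{eq:psi1}\\
1\leq-\psi''(x)=1+\frac{\beta}{x^2}+\frac{\mu^2}{4\sinh^2(\mu x/2)}\leq1+\frac{\beta+1}{x^2}.\label{eq:psi2}
\end{gather}
Thus $\psi$ has a unique maximizer $\xi$, and
\begin{equation}\label{eq:xi}
\max\{\mu,\sqrt{\beta+1}\}\leq\xi\leq\mu+\sqrt{\beta+1}.
\end{equation}
If $Y$ has density $g_\beta$, then $T\leqdef-\xi(Y+\log\xi)$ has a unimodal density proportional to
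\[
G(t)\leqdef\exp\{\psi(\xi e^{t/\xi})-\psi(\xi)\}\leq1.
\]
By \eqref{eq:psi2} and \eqref{eq:xi}, we have $-\psi''\leq2$ on $[\xi,\infty)$, so $G\geq e^{-(e-1)^2}$ on $[0,1]$. For $t\geq-\xi$, we have $\xi|e^{t/\xi}-1|\geq|t|/2$, so \eqref{eq:psi2} gives $G(t)\leq e^{-t^2/8}$. Finally, $\psi$ increases on $(0,\xi]$, and \eqref{eq:psi1} gives $x\psi'(x)\geq1/2$ on $(0,1/e]$. Hence $e^{\psi(x)}\leq e^{\psi(\xi/e)}\sqrt{ex}$ for $x\leq\xi/e$, which yields
\[
G(t)\leq\sqrt{e\xi}\,e^{-\xi^2/8}e^{t/(2\xi)}\quad(t\leq-\xi),\qquad\int_{-\infty}^{-\xi}(1+|t|^3)G(t)\,\rd t\leq C\xi^{9/2}e^{-\xi^2/8}.
\]
The density of $T$ and $\EE|T|^3$ are therefore bounded by absolute constants, and so $C^{-1}\leq\operatorname{Var}T\leq C$. Since
\begin{equation}\label{eq:mtau}
m_\beta=-\log\xi-\xi^{-1}\EE T,\qquad\tau_\beta=\xi^{-1}\sqrt{\operatorname{Var}T},
\end{equation}
part (a) follows from \eqref{eq:xi}.

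Let $\beta=0$ and $\mu\to\infty$. Then $\xi\sim\mu$, and \eqref{eq:psi2} gives $G(t)\to e^{-t^2/2}$ for each $t$. The bounds on $G$ imply that $\int G\to\sqrt{2\pi}$ and $\operatorname{Var}T\to1$. Moreover,
\[
\psi(x)=\mu^2/2-(x-\mu)^2/2+\log(1-e^{-\mu x}),
\]
so $\psi(\xi)=\mu^2/2+o(1)$. Part (b) follows from \eqref{eq:mtau} and the identity $1/\varepsilon=\xi^{-1}e^{\psi(\xi)}\int G$.

Let $\chi$ be the characteristic function of $(Y-m_\beta)/\tau_\beta$. The density of this variable is unimodal and bounded by $C$, so $|\chi(t)|\leq C/|t|$. To handle small $t$, we iterate the inequality $1-|\chi(2t)|^2\leq4(1-|\chi(t)|^2)$, which holds for every characteristic function. Together, these bounds give $|\chi(t)|^2\leq(1+t^2/C)^{-1}$ for all $t\in\R$. Hence
\[
|\chi(t/\sqrt{n})|^n\leq\big(1+t^2/(4C)\big)^{-2},\qquad n\geq4.
\]
The bound on third moments shows that $\chi(t/\sqrt{n})^n\to e^{-t^2/2}$ for each $t$, uniformly in $\mu$ and $\beta$. Therefore
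\[
\int_{\R}(1+|t|)\,\big|\chi(t/\sqrt{n})^n-e^{-t^2/2}\big|\,\rd t\to0
\]
with the same uniformity, and Fourier inversion proves part (c).

For part (d), note that $\rd m_\beta/\rd\beta=-\tau_\beta^2$ and that $m_\beta\to-\infty$ as $\beta\to\infty$, by \eqref{eq:xi} and \eqref{eq:mtau}. Every $y\leq nm_0-\tau_0\sqrt{n}$ thus equals $nm_\beta$ for some $\beta>0$. By part (a),
\[
\tau_0/\sqrt{n}\leq m_0-m_\beta\leq C\beta/\mu^2,
\]
so $\beta\geq\mu/(C\sqrt{n})$. Since $\beta/(\mu+\sqrt{\beta})$ increases with $\beta$, another application of part (a) gives $\beta\tau_\beta\sqrt{n}\geq C^{-1}$. As $g^{*n}(y)$ is proportional to $e^{\beta y}g_\beta^{*n}(y)$, we have
\[
\tau_\beta\sqrt{n}\,(\log g^{*n})'(nm_\beta)=\beta\tau_\beta\sqrt{n}+\frac{h_{n,\beta}'(0)}{h_{n,\beta}(0)}.
\]
The last ratio tends to zero uniformly by part (c), and part (d) follows.
\end{proof}

\medskip\noindent\emph{Step 3: an expansion on the positive half-line.}
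Let $Jh(y)\leqdef\int_{-\infty}^yh(t)\,\rd t$. The functions $u$ and $v$ are distribution functions on $\R$, so $u=Ju'$ and $v=Jv'$. For $1\leq k\leq n$, define the probability density
\[
q_{n,k}\leqdef2^{1-k}\sum_{j\text{ even}}\binom{k}{j}(v')^{*j}*(u')^{*(k-j)}*g^{*(n-k)}.
\]
Substituting $w=u+g/\varepsilon$ in \eqref{eq:signs} gives
\begin{equation}\label{eq:expansion}
P_n(y)\leqdef\left(\frac{\varepsilon}{\varphi(\mu)}\right)^np_{n,\mu}(e^{-y})=g^{*n}(y)+\frac12\sum_{k=1}^n\binom{n}{k}(2\varepsilon)^kJ^kq_{n,k}(y).
\end{equation}
By part (i), property (UM) is equivalent to $P_n'\geq0$ on $\R$. Put
\[
s\leqdef\tau_0\sqrt{n},\qquad\tilde q_{n,k}(z)\leqdef s\,q_{n,k}(nm_0+sz).
\]
Then
\begin{equation}\label{eq:derivative}
s^2P_n'(nm_0+sz)=h_{n,0}'(z)+\frac12\sum_{k=1}^n\binom{n}{k}(2\varepsilon s)^kJ^{k-1}\tilde q_{n,k}(z).
\end{equation}
Every term of the sum is nonnegative. Lemma~\ref{lem:local}(d) therefore gives
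\begin{equation}\label{eq:left}
P_n'(y)\geq0,\qquad y\leq nm_0-s,\quad n\geq n_0.
\end{equation}

Now let $\mu\to\infty$ with $n\geq\mu^4$, so that $(\log\mu)/s\to0$. Let $Y_u$ and $Y_v$ have distribution functions $u$ and $v$. Then $e^{-Y_u}=_dR$ and $e^{-Y_v}=_d\min\{R,\gamma_1/\mu\}$, where $R$ is a standard Rayleigh variable independent of $\gamma_1$. By Lemma~\ref{lem:local}(b), both $(Y_u-m_0)/s$ and $(Y_v-m_0)/s$ tend to zero in probability. With Lemma~\ref{lem:local}(c) and the uniform continuity of $\varphi$, this gives
\begin{equation}\label{eq:qlimit}
\tilde q_{n,k}\to\varphi\quad\text{uniformly on }\R,\text{ for each fixed }k.
\end{equation}

We also need a bound that is uniform in $k$. Since $\EE R=\sqrt{\pi/2}$, both $\EE e^{-(Y_u-m_0)/s}$ and $\EE e^{-(Y_v-m_0)/s}$ are at most $2$ for large $\mu$. If $Y$ has density $g$, then Lemma~\ref{lem:local}(a) gives
\[
\log\EE e^{-(Y-m_0)/s}=\int_0^{1/s}\left(\frac1s-\beta\right)\tau_\beta^2\,\rd\beta\leq\frac{C}{n}.
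\]
Hence $\int e^{-t}\tilde q_{n,k}(t)\,\rd t\leq C2^k$ for $1\leq k\leq n$. For $k\geq2$, it follows that
\begin{equation}\label{eq:domination}
J^{k-1}\tilde q_{n,k}(z)=\int_{-\infty}^z\frac{(z-t)^{k-2}}{(k-2)!}\,\tilde q_{n,k}(t)\,\rd t\leq C2^ke^z.
\end{equation}
The same exponential moment bound controls the left tail of this integral. Together with \eqref{eq:qlimit}, it shows that $J^{k-1}\tilde q_{n,k}\to J^{k-1}\varphi$ locally uniformly, for each fixed $k$.

\medskip\noindent\emph{Step 4: the unimodality threshold.}
Inserting the power series of $I_2$ in \eqref{eq:H} gives
\[
H_\kappa=\varphi'+\frac12\sum_{k=1}^\infty\frac{\kappa^k}{k!}J^{k-1}\varphi.
\]
Thus $H_\kappa(z)$ is strictly increasing in $\kappa$. Since $H_\kappa(1)\to-\varphi(1)$ as $\kappa\downarrow0$, we have $\kappa_*>0$. Also, $H_2\geq\varphi'+\Phi>0$, because $\varphi'\geq0$ on $(-\infty,0]$ and $\varphi'\geq-\varphi(1)>-1/2$ everywhere. Hence $\kappa_*\leq2$. For $\kappa>\kappa_*$, the function $H_\kappa$ is strictly positive, and for $\kappa<\kappa_*$ it takes a negative value.

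Fix $c>0$, put $n\leqdef\lceil ce^{\mu^2/3}\rceil$, and let $\mu\to\infty$. By Lemma~\ref{lem:local}(b),
\[
2n\varepsilon s\sim2n^{3/2}\varphi(\mu)\to\kappa\leqdef\sqrt{2/\pi}\,c^{3/2}.
\]
The value $c=c_*$ corresponds to $\kappa=\kappa_*$. By \eqref{eq:domination} and $\binom{n}{k}\leq n^k/k!$, we may pass to the limit term by term in \eqref{eq:derivative}. This gives
\begin{equation}\label{eq:scaling}
s^2P_n'(nm_0+sz)\to H_\kappa(z)\quad\text{locally uniformly in }z.
\end{equation}
If $c<c_*$, then $P_n'$ takes a negative value for all large $\mu$, and (UM) fails.

Suppose that $c>c_*$, and choose $z_1>0$ such that $|\varphi'|\leq\kappa^2/16$ on $[z_1,\infty)$. The term with $k=2$ in \eqref{eq:derivative}, including the factor $1/2$, is nondecreasing in $z$, and its value at $z=0$ tends to $\kappa^2/8$. Since $h_{n,0}'\to\varphi'$ uniformly, \eqref{eq:derivative} is positive on $[z_1,\infty)$ for large $\mu$. It is positive on $[-1,z_1]$ by \eqref{eq:scaling}, and nonnegative on $(-\infty,-1]$ by \eqref{eq:left}. Hence (UM) holds for all large $\mu$.

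Define $N_{\mathrm{P}}(\mu)$ as the infimum of those $n\geq2$ for which $p_{n,\mu}$ has property (P). By Lemma~\ref{lem:mixtures}(b), the property holds exactly when $n\geq N_{\mathrm{P}}(\mu)$. We have thus proved that
\begin{equation}\label{eq:Num}
\Num(\mu)\sim c_*e^{\mu^2/3},\qquad\mu\to\infty.
\end{equation}

\medskip\noindent\emph{Step 5: a gamma divisor from polynomially many factors.}

\begin{lemma}\label{lem:gamma2}
For all sufficiently large $\mu$ and all $n\geq\lfloor7\mu^6\rfloor$, the variable $\gamma_2$ is a divisor of $Z_{n,\mu}$.
\end{lemma}

\begin{proof}
Let $\mu\geq3$, $r\leqdef\lceil16\mu^4\rceil$ and $\ell\leqdef r+1$. We first show that, for large $\mu$,
\begin{equation}\label{eq:two}
P_\ell'+P_\ell\geq0\quad\text{on }\R.
\end{equation}
Consider the score function
\[
\rho(y)\leqdef\frac{g'(y)}{g(y)}=x^2-\frac{\mu x}{1-e^{-\mu x}}.
\]
It satisfies $\rho(y)\geq x^2-\mu x-1\geq-\mu^2$. Since $z/(1-e^{-z})$ is increasing, it also satisfies $\rho'(y)\geq-2x^2$. Let $Y,Y_1,\ldots,Y_r$ be independent with density $g$. From $\EE\rho(Y)=0$ we get $\EE e^{-2Y}\leq\mu\EE e^{-Y}+1$, whence $\EE e^{-2Y}\leq(\mu+1)^2$. Integration by parts now gives
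\[
\EE\rho(Y)^2=-\EE\rho'(Y)\leq2(\mu+1)^2\leq4\mu^2.
\]
Take $t\leqdef1/(8\mu^2)$. As $e^{-z}\leq1-z+z^2$ for $z\geq-1$,
\[
\EE e^{-t(1+\rho(Y))}\leq e^{-t}(1+4\mu^2t^2)\leq e^{-t/2}.
\]
Put $\bar\rho\leqdef r^{-1}\sum_{i=1}^r\rho(Y_i)$. Since $tr\geq2\mu^2\geq1$, we obtain
\[
\EE\max\{0,-(1+\bar\rho)\}\leq\EE e^{-tr(1+\bar\rho)}\leq e^{-\mu^2}.
\]
The derivative of $g^{*\ell}$ can be placed on any one of the first $r$ convolution factors. Averaging over these choices and using Lemma~\ref{lem:local}(a), we find that
\[
(g^{*\ell})'(y)+g^{*\ell}(y)=\EE\big[(1+\bar\rho)\,g(y-Y_1-\cdots-Y_r)\big]\geq-C\mu e^{-\mu^2}.
\]
For $y\geq\ell m_0-\tau_0\sqrt{\ell}$, keeping only the term $k=1$ of the sum in \eqref{eq:expansion} gives
\[
P_\ell'(y)+P_\ell(y)\geq-C\mu e^{-\mu^2}+\ell\varepsilon\,J\tilde q_{\ell,1}(-1).
\]
This is positive for large $\mu$, because $\varepsilon\sim\mu\varphi(\mu)$ and $J\tilde q_{\ell,1}(-1)\to\Phi(-1)$ by \eqref{eq:qlimit}. The remaining values of $y$ are covered by \eqref{eq:left}. This proves \eqref{eq:two}.

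Inequality \eqref{eq:two} says that $x^{-1}p_{\ell,\mu}(x)$ is nonincreasing on $(0,\infty)$. Together with part (i) of the theorem, it shows that both functions $x^{1-j}p_{\ell,\mu}(\pm x)$ are nonincreasing for every $j\geq2$. By Lemma~\ref{lem:mixtures}(a), each $U^{1/j}$ with $j\geq2$ is a divisor of $Z_{\ell,\mu}$.

Next, let $A\leqdef\lceil3\mu^2/8\rceil$. Theorem~\ref{thm:correlated}(i), with $n=3$ and $\delta^2=3\mu^2$, shows that $\gamma_{A+1}$ is a divisor of $Z_{3,\mu}$. The beta-gamma identity $\gamma_j=_dU^{1/j}\gamma_{j+1}$ gives
\[
\gamma_2=_d\gamma_{A+1}\prod_{j=2}^{A}U_j^{1/j},
\]
where the $U_j$ are independent copies of $U$. Using one block of three factors and $A-1$ blocks of $\ell$ factors, we see that $\gamma_2$ is a divisor of $Z_{n,\mu}$ whenever $n\geq3+(A-1)\ell$. This lower bound is asymptotic to $6\mu^6$, which proves the lemma.
\end{proof}

\medskip\noindent\emph{Step 6: conclusion.}
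Let $\mu$ be large. By Lemma~\ref{lem:mixtures}(a), a block of $\Num(\mu)$ factors has the divisor $U$. By Lemma~\ref{lem:gamma2}, a further block of $\lfloor7\mu^6\rfloor$ factors has the divisor $\gamma_2$. Their product has the divisor $U\gamma_2=_d\gamma_1$, so its density has property (CM). This proves part (iv).

The inequalities $\Num\leq\Nlc\leq\Ncm$ follow from the implications between the three properties. Part (iii) is then a consequence of part (iv) and \eqref{eq:Num}. Finally, if $0\leq\nu\leq\mu$, then Lemma~\ref{lem:means} shows that $Z_{n,\mu}$ is a divisor of $Z_{n,\nu}$. By Lemma~\ref{lem:mixtures}(b), each threshold is nondecreasing in $\mu$. The thresholds are finite for large $\mu$, and hence for all $\mu\geq0$. This proves part (ii).

\subsection{Proof of Corollary~\ref{cor:unequal}}

After rescaling, we may take $\sigma_i=1$ for all $i$. In part (a), Lemma~\ref{lem:means} shows that $Z_{N_{\mathrm{P}}(\mu),\mu}$ is a divisor of $X_1\cdots X_n$. In part (b), it shows that $X_1\cdots X_n$ is a divisor of $Z_{n,\mu}$. Both claims now follow from Lemma~\ref{lem:mixtures}(b) and Theorem~\ref{thm:threshold}(ii). For part (c), take $\mu^2=3\log(n/c_*)\mp\eta$. By Theorem~\ref{thm:threshold}(iii), we have $N_{\mathrm{P}}(\mu)\sim ne^{\mp\eta/3}$ as $n\to\infty$, so parts (a) and (b) apply for all large $n$.

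\subsection{Proof of Corollary~\ref{cor:ID}}

In each case the density has property (CM), and Lemma~\ref{lem:mixtures}(c) applies. For the last assertion, take $\mu=\sup_i|\mu_i|/\sigma_i$ and $n\geq\Ncm(\mu)$.

\subsection{Proof of Corollary~\ref{cor:chisquare}}

Write $V_i=_dX_i^2$ with independent $X_i\sim N(\sqrt{\lambda_i},1)$. If $\lambda_0$ is large enough, then Lemmas~\ref{lem:means} and \ref{lem:gamma2}, applied with $\mu=\sqrt{\lambda}$, give $X_1\cdots X_n=_d\gamma_2W$. Hence $V_1\cdots V_n=_d\gamma_2^2W^2$. The density of $\gamma_2^2$ is $e^{-\sqrt{x}}/2$, which is completely monotone, and so is the density of any positive scale mixture of $\gamma_2^2$.

\end{document}
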